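\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\overline{\mathbb B}}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Regularity of pairs of sets and acceleration of alternating projections: the critical dimension is four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If two closed sets in $\R^n$ meet with regularity constant $\theta$, alternating projections gain a digit of accuracy in $O(\theta^{-2})$ steps.
We show that a deterministic projection method can improve this exponent for arbitrary closed sets if and only if $n\le3$.
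This holds under uniform regularity as well as under intrinsic transversality.
For uniformly regular sets in the plane, $O(\log^2(1/\theta))$ steps per digit suffice.
In $\R^4$, the exponent can still be improved by randomization.
When one set is an affine subspace of dimension $m\ge2$, the optimal deterministic exponent is $\min\{m-1,2\}$.
\end{abstract}

\section{Introduction}

This article asks how fast one can find a common point of two closed sets $A,B\subset\R^n$ which are accessible only through their \emph{projections}
\[
P_A(x):=\{a\in A\mid \|x-a\|=d(x,A)\}.
\]
The classical tool is the method of \emph{alternating projections}: $x_{2k+1}\in P_B(x_{2k})$, $x_{2k+2}\in P_A(x_{2k+1})$.

Its local linear convergence for nonconvex sets was proved by Lewis, Luke and Malick \cite{LLM} for a \emph{uniformly regular} (transversal) pair in which one set is super-regular.
Bauschke et al. \cite{BLPW} and Noll and Rondepierre \cite{NR} weakened both assumptions.
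Drusvyatskiy, Ioffe and Lewis \cite{DIL} removed all assumptions on the individual sets and replaced uniform regularity by \emph{intrinsic transversality}; see Section~\ref{S2} for the definitions.
Kruger and Thao \cite{KT} compared these properties and extended the convergence estimates to inexact projections.
The basic estimate is \cite[Theorem~6.1]{DIL}.

\begin{theorem}[Linear convergence of alternating projections]\label{AP}
Suppose that $\{A,B\}$ is intrinsically transversal at $\bx\in A\cap B$ with constant $\theta$.
Then, for any $c\in(0,\theta)$, alternating projections started sufficiently near $\bx$ converge to a point of $A\cap B$ with $R$-linear rate $1-c^2$.
\end{theorem}

Thus about $\theta^{-2}$ steps reduce the error by a constant factor.
For subspaces and smooth manifolds, relaxation or polynomial acceleration brings this number down to $O(\theta^{-1})$; see F\"alt and Giselsson \cite{FG} and Zheng and Chen \cite{ZC}.
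Those arguments linearize the projections, which is impossible for general sets.
Theorem~\ref{AP} shows that a regular intersection is by itself enough for convergence.
Is it also enough for acceleration?

The answer depends on the dimension.
We admit every deterministic method that projects arbitrarily chosen points onto the two sets.
Its \emph{cost} is the asymptotic number of steps needed to divide the error by $\mathrm e$; see Definition~\ref{cost}.
Let $U_n(\theta)$ and $I_n(\theta)$ be the optimal costs for pairs in $\R^n$ which are, respectively, uniformly regular and intrinsically transversal with constant $\theta$.

\begin{theorem}[Critical dimension]\label{main}
Let $n$ be fixed, $\theta\downarrow0$ and $\ell:=\ln(1/\theta)$.
\begin{enumerate}
\item[\rm(i)] $U_2(\theta)=O(\ell^2)$ and $I_2(\theta)=O(\ell/\theta)$.
\item[\rm(ii)] $\theta^{-1+o(1)}\le U_3(\theta)\le I_3(\theta)=O\bigl((\ell/\theta)^{3/2}\bigr)$.
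\item[\rm(iii)] $\theta^{-2+o(1)}\le U_n(\theta)\le I_n(\theta)\le\theta^{-2}$ for every $n\ge4$.
\item[\rm(iv)] In $\R^4$, a randomized method has almost surely cost $O(\theta^{-13/7})$ on every intrinsically transversal pair with constant $\theta$.
\item[\rm(v)] If $A$ is required to be an affine subspace of dimension $m$, $2\le m<n$, then the optimal deterministic cost is $\theta^{-\min\{m-1,2\}+o(1)}$ under either regularity property.
\end{enumerate}
\end{theorem}

The closest earlier work concerns $\eps$-stationary points of smooth functions of $d$ variables.
Carmon et al. \cite{CDHS} proved that the $\eps^{-2}$ evaluations of gradient descent are optimal when $d$ grows with $1/\eps$.
Low dimensions were studied by Vavasis \cite{Vav} and Chewi et al. \cite{CBS}.
Bubeck and Mikulincer \cite{BM} and Hollender and Zampetakis \cite{HZ} developed the technique of trapping a gradient flow, which we use in Lemma~\ref{trap}.
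Low-dimensional upper estimates under the Polyak--\L ojasiewicz inequality appear in \cite{OW}.
For randomized algorithms, gradient descent has recently been shown to be optimal when $d\ge7$ \cite{GD7}, and the optimal exponent first reaches two at $d=6$ \cite{GD6}.

These results do not settle our question.
Distance functions are nonsmooth, and a stationary point of a smoothed distance function may lie on a ridge far from $A\cap B$.
In the other direction, a projection solves a global minimization problem, so it can reveal much more than a gradient does.
Our proofs have three main new ingredients.
The first reduces the problem for two arbitrary sets to one in $n-1$ variables whenever alternating projections are slow (Lemma~\ref{red}).
The second is a bisection on normal directions in the plane (Theorem~\ref{plane}).
The third is an adaptive construction of a set whose earlier parts hide its later parts from all projections (Section~\ref{S4}).

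Section~\ref{S2} contains the definitions.
The accelerated methods are analysed in Section~\ref{S3}, and the lower estimates are proved in Section~\ref{S4}.

The norm is Euclidean, $\B_r(x)$ is the closed ball with centre $x$ and radius $r$, and $\B:=\B_1(0)$.
All sets $A$, $B$ are closed.
The number $\theta>0$ is assumed sufficiently small, and $\ell:=\ln(1/\theta)$.
The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the dimension.

\section{Regularity properties and projection methods}\label{S2}

\subsection{Uniform regularity and intrinsic transversality}

The \emph{Fr\'echet normal cone} $N_A(a)$ consists of all $u$ such that $\ang{u,x-a}\le o(\|x-a\|)$ as $x\to a$ in $A$.
If $a\in P_A(x)$, then $x-a\in N_A(a)$.

\begin{definition}\label{reg}
Let $\bx\in A\cap B$ and $\theta\in(0,1)$.
\begin{enumerate}
\item[(i)] $\{A,B\}$ is \emph{uniformly regular} at $\bx$ with constant $\theta$ if
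\begin{equation}\label{UR}
\|u+v\|\ge2\theta
\end{equation}
for all $a\in A$, $b\in B$ near $\bx$ and all unit vectors $u\in N_A(a)$, $v\in N_B(b)$.
\item[(ii)] $\{A,B\}$ is \emph{intrinsically transversal} at $\bx$ with constant $\theta$ if
\begin{equation}\label{IT}
\max\left\{d\left(\frac{b-a}{\|b-a\|},N_A(a)\right),d\left(\frac{a-b}{\|a-b\|},N_B(b)\right)\right\}\ge\theta
\end{equation}
for all $a\in A\setminus B$ and $b\in B\setminus A$ near $\bx$.
\end{enumerate}
\end{definition}

\begin{remark}\label{R1}
1. The constants correspond to $\hat\theta[A,B](\bx)$ and $\hat\theta_4[A,B](\bx)$ in \cite{KT}, where property (ii) is called DIL-restricted regularity.
Both are preserved by translations and dilations of the space.

2. Property (i) implies (ii).
Indeed, if \eqref{IT} fails, there are unit normals $u,v$ such that $u$ and $-v$ both make an angle less than $\arcsin\theta$ with $b-a$, and then $\|u+v\|<2\theta$.
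\end{remark}

\subsection{Projection methods and their cost}

\begin{definition}[Projection method]\label{cost}
A (deterministic) \emph{projection method} generates \emph{queries} $x_0,x_1,\ldots\in\R^n$.
At step $k$ it receives \emph{answers} $a_k\in P_A(x_k)$ and $b_k\in P_B(x_k)$.
The point $x_{k+1}$ is an arbitrary function of $x_0$ and all answers received so far, and this function may depend on $n$ and $\theta$.
Set
\[
\eps_k:=\min_{i\le k}\bigl(d(x_i,A)+d(x_i,B)\bigr).
\]
The method has \emph{cost} at most $\Gamma$ on a class of triples $(A,B,\bx)$ if, for each triple in the class, every run with $x_0$ sufficiently close to $\bx$ satisfies
$\limsup_k\eps_k^{1/k}\le\exp(-1/\Gamma)$.
\end{definition}

The definition covers alternating, averaged, relaxed and extrapolated projections and the Douglas--Rachford method, with any line search and any amount of memory.
The numbers $U_n(\theta)$ and $I_n(\theta)$ are the infima of the costs on the two classes in Definition~\ref{reg}.
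By Remark~\ref{R1} and Theorem~\ref{AP},
\begin{equation}\label{easy}
U_n(\theta)\le I_n(\theta)\le\theta^{-2}.
\end{equation}
If the queries converge to a point of $A\cap B$ with $R$-linear rate $\exp(-1/\Gamma)$, we say that the method \emph{converges with cost} $\Gamma$.
This implies the estimate in Definition~\ref{cost}.

Our methods work in \emph{phases}.
A phase starts from a pair $(a,b)\in A\times B$ with \emph{gap} $\rho=\|a-b\|$ and returns a new pair selected from $a$, $b$ and the answers.
The first pair is the answer to $x_0$.
If the gap becomes zero, the common point is repeated from then on.

\begin{lemma}\label{phase}
Let $S,\Lambda>0$ and $q\in(0,1)$.
Suppose that every phase started from a pair $(a,b)$ near $(\bx,\bx)$ with gap $\rho>0$ makes at most $S$ queries, all in $\B_{\Lambda\rho}(a)$, and returns a pair with gap at most $q\rho$.
Then the method, started near $\bx$, converges with cost $S/(1-q)$.
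\end{lemma}

\begin{proof}
All answers in such a phase lie within $(2\Lambda+1)\rho$ of $a$.
By induction, the gaps are at most $q^j\rho_0$, and all points stay within $(2\Lambda+1)\rho_0/(1-q)$ of the first pair.
So the assumption keeps applying if $x_0$ is close to $\bx$.
The pairs converge to a point of $A\cap B$, and the queries of phase $j$ lie within a constant multiple of $q^j$ of it.
Finally, $q^{1/S}\le\exp(-(1-q)/S)$.
\end{proof}

\section{Convergence for accelerated projection methods}\label{S3}

For a query $x\notin A\cup B$ with answers $a,b$, we write throughout this section
\begin{equation}\label{uv}
\alpha:=\|x-a\|,\quad \beta:=\|b-x\|,\quad u:=\frac{x-a}{\alpha},\quad v:=\frac{b-x}{\beta}.
\end{equation}
Then $u\in N_A(a)$, $-v\in N_B(b)$ and $b-a=\alpha u+\beta v$.
Concavity of the square root gives, for all $h\in\R^n$,
\begin{equation}\label{sq}
d(x+h,A)\le\alpha+\ang{u,h}+\frac{\|h\|^2}{2\alpha},\qquad
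d(x+h,B)\le\beta-\ang{v,h}+\frac{\|h\|^2}{2\beta}.
\end{equation}

\subsection{Acceleration under intrinsic transversality}

Given a real function $f$ on a set $Q$, we call $g$ an \emph{upper gradient} of $f$ at $x\in Q$ if
\[
f(y)\le f(x)+\ang{g,y-x}+2\|y-x\|^2\quad\mbox{for all }y\in Q.
\]

The next lemma shows that, unless an ordinary projection reduces the gap by two percent, the search can be confined to the bisector of the current pair.

\begin{lemma}[Reduction to a hyperplane]\label{red}
Let $\|e\|=1$, $-e\in A$, $e\in B$, and let \eqref{IT} hold for all $a\in A\setminus B$ and $b\in B\setminus A$ in $2\B$.
Suppose that
\begin{equation}\label{slow}
d(-e,B)>1.96\quad\mbox{and}\quad d(e,A)>1.96.
\end{equation}
Let $f$ be the restriction of $d(\cdot,A)+d(\cdot,B)$ to $\Pi:=e^\perp$.
Then, for any $x\in\Pi$ with $\|x\|\le0.01$ and any answers at $x$, the vector $g:=P_\Pi(u-v)$ is an upper gradient of $f$ at $x$, and $\|g\|\ge0.9\,\theta$.
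\end{lemma}

\begin{proof}
Since $\|x\pm e\|<1.0001$, we have $0.95<\alpha,\beta<1.0001$.
The first assertion follows from \eqref{sq}.

If $\ang{u,e}\le0.9$, then
\[
\|e-a\|\le\|x\|+\|e+\alpha u\|\le0.01+\sqrt{1+1.8\alpha+\alpha^2}<1.96,
\]
contrary to \eqref{slow}.
Hence $\ang{u,e}>0.9$, and likewise $\ang{v,e}>0.9$.
In particular, $\ang{a,e}<0$ and $\|a\|<1.02$, so $\|a+e\|<1.96$ and $a\notin B$.
Likewise $b\notin A$.

The unit vector in the direction $b-a=\alpha u+\beta v$ lies on the short arc joining $u$ and $v$.
It is therefore within $\|u-v\|$ of both, and \eqref{IT} yields $\|u-v\|\ge\theta$.
The vector $u-v$ is orthogonal to $\nu:=(u+v)/\|u+v\|$, and $\ang{\nu,e}>0.9$.
Thus $\ang{u-v,e}^2\le(1-0.81)\|u-v\|^2$, and $\|g\|\ge0.9\|u-v\|$.
\end{proof}

The next statement adapts the trapping argument of \cite{BM,HZ} to functions with only one-sided smoothness.
We use the following observation.
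If $y$ lies in a box with diameter $\Delta$, and $g$ is an upper gradient at $y$, then some vertex $z$ of the box satisfies $\ang{g,z-y}\le0$.
Consequently,
\begin{equation}\label{vertex}
f(z)\le f(y)+2\Delta^2.
\end{equation}

\begin{lemma}[Trapping]\label{trap}
Let $Q:=[-L,L]^d$, $0<\mu\le L/2$ and $R:=L/\mu$.
Suppose that $f:Q\to\R$ has an upper gradient at every point.
Using $O\bigl(R^{(d-1)/2}(\ln R)^{(d+1)/2}\bigr)$ values of $f$, one can find $x\in Q$ such that $f(x)\le f(0)-\mu\|x\|$ and
\[
\mbox{either $\|x\|\ge L/2$, or all upper gradients at $x$ have norm at most $3\mu$.}
\]
\end{lemma}

\begin{proof}
Set $s_k:=2^{1-k}L$, let $K$ be the least integer with $\sqrt d\,s_K\le\mu/2$, and set $\mu_k:=(1+k/K)\mu$.
Note that $K=O(\ln R)$.
We construct boxes $Q_k\subset Q$ with sides at most $s_k$, and points $x_k\in Q_k$, such that
\begin{equation}\label{inv}
f(y)+\mu_k\|y-x_k\|>f(x_k)\quad\mbox{for all }y\in\bd Q_k\setminus\bd Q.
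\end{equation}
Start with $Q_0:=Q$ and $x_0:=0$.

Given $k<K$, consider the sections of $Q_k$ by the hyperplanes on which one coordinate is a multiple of $s_k/6$.
There are at most $7d$ of them.
Divide each section into boxes with diameter at most
\[
\Delta:=\min\left\{\tfrac15\sqrt{\mu s_k/K},\ s_k/(25K)\right\}.
\]
This needs $O((KR)^{(d-1)/2})$ vertices.
Let $x_{k+1}$ minimize $\psi:=f+\mu_k\|\cdot-x_k\|$ over these vertices and $x_k$.
By \eqref{vertex}, every point $y$ of a section satisfies
\[
\psi(y)\ge\psi(x_{k+1})-2\Delta^2-2\mu\Delta>\psi(x_{k+1})-\frac{\mu s_k}{6K}.
\]
By the triangle inequality,
\begin{equation}\label{face}
f(y)+\mu_k\|y-x_{k+1}\|>f(x_{k+1})-\frac{\mu s_k}{6K}.
\end{equation}
In each coordinate and on each side of $x_{k+1}$, take the nearest of the above hyperplanes at distance at least $s_k/6$.
Let $Q_{k+1}$ be the part of $Q_k$ between them.
Its sides are at most $s_k/2$.
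On the new faces, \eqref{inv} for $k+1$ follows from \eqref{face}.
On $\bd Q_k\setminus\bd Q$ it follows from $\psi(y)>f(x_k)\ge\psi(x_{k+1})$.

Set $x:=x_K$.
Adding the inequalities $f(x_{k+1})\le f(x_k)-\mu\|x_{k+1}-x_k\|$, we get $f(x)\le f(0)-\mu\|x\|$.
If $Q_K$ meets $\bd Q$, then $\|x\|\ge L/2$.
Otherwise, \eqref{inv} shows that $x$ is interior to $Q_K$.
Let $g\ne0$ be an upper gradient at $x$.
The ray from $x$ in the direction $-g$ meets $\bd Q_K$ at a distance $t\in(0,\mu/2]$, and \eqref{inv} gives $-2\mu t<-\|g\|t+2t^2$.
Hence $\|g\|\le3\mu$.
\end{proof}

\begin{theorem}[Acceleration under intrinsic transversality]\label{acc}
Let $n\ge2$.
There is a projection method in $\R^n$ which converges locally with cost $O((\ell/\theta)^{n/2})$ for every pair that is intrinsically transversal with constant $\theta$.
\end{theorem}

\begin{proof}
We describe a phase.
After a translation and a dilation, the current pair is $(-e,e)$ with $\|e\|=1$.
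Query both points.
If \eqref{slow} fails, we obtain a pair with gap at most $1.96$.

Otherwise, apply Lemma~\ref{trap} to the function $f$ of Lemma~\ref{red}, with $d:=n-1$, $L:=0.01/\sqrt d$ and $\mu:=\theta/4$.
Since $3\mu<0.9\,\theta$, the resulting point satisfies $\|x\|\ge L/2$.
The answers at $x$ form a pair with gap at most $f(x)\le2-\mu L/2$.

In both cases the gap is multiplied by at most $1-c\theta$, at the price of $O(\theta^{1-n/2}\ell^{n/2})$ queries.
It remains to apply Lemma~\ref{phase}.
\end{proof}

When one set is affine, the search can be carried out on a much larger cube.

\begin{proposition}\label{aff}
If, in addition, $A$ is an affine subspace of dimension $m\ge1$, there is a projection method which converges locally with cost $O(\theta^{1-m}\ell^{(m+1)/2})$.
\end{proposition}

\begin{proof}
The affine map $P_A$, and hence $A$, is determined by $n+1$ initial queries.
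In a phase, normalize the current pair so that its point in $A$ is $0$ and its gap is $1$.
Let $f:=d(\cdot,B)^2$ on $A$.
If $x\in A$ and $b\in P_B(x)$, then $2P_A(x-b)$ is an upper gradient at $x$.

Apply Lemma~\ref{trap} with $\mu:=\theta/3$ and $L:=3/\mu$.
Since $0\le f(x)\le1-\mu\|x\|$, we have $\|x\|<L/2$, and therefore $\|P_A(x-b)\|\le\theta/2$.
If $b\in A$, we have found a common point.
Otherwise $x\notin B$, and \eqref{IT} gives $\|P_A(x-b)\|\ge\theta\|x-b\|$.
So the pair $(x,b)$ has gap at most $1/2$, and Lemma~\ref{phase} applies.
\end{proof}

\subsection{Acceleration under uniform regularity in the plane}

Unlike \eqref{IT}, condition \eqref{UR} allows one to compare normals obtained from different queries.
In the plane this leads to an exponential gain.

\begin{theorem}[Acceleration under uniform regularity]\label{plane}
There is a projection method in $\R^2$ which converges locally with cost $O(\ell^2)$ for every pair that is uniformly regular with constant $\theta$.
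\end{theorem}

\begin{proof}
Normalize the current pair to have gap $2$ and midpoint $0$.
The phase stops as soon as its answers include a point of $A$ and a point of $B$ at distance at most $1.9$.
We describe the queries under the assumption that this has not yet happened.
Since $b-a=\alpha u+\beta v$ and $2+2\cos0.7<1.9^2$, at any query with $\alpha,\beta\le1$ we then have
\begin{equation}\label{alive}
\alpha,\beta>0.9\quad\mbox{and}\quad\angle(u,v)<0.7.
\end{equation}

Write $\omega(\varphi):=(\cos\varphi,\sin\varphi)$.
A \emph{state} consists of a query $z$ with $\alpha,\beta\le1$, and numbers
\[
\varphi\le p<q\le\chi<\varphi+0.7,
\]
such that $u=\omega(\varphi)$ and $v=\omega(\chi)$ at $z$, while $\omega(p)$ is the vector $u$ of some query and $\omega(q)$ is the vector $v$ of some query.
By \eqref{UR}, the \emph{width} $w:=q-p$ of a state is at least $2\theta$.
The query $z=0$ gives an initial state with $p=\varphi$ and $q=\chi$, once the orientation of the plane is suitably chosen.
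We show that $O(\ell)$ queries turn a state of width $w$ into one of width at most $3w/4$.

Set $m:=(p+q)/2$ and $t:=\omega(m+\pi/2)$, so that $\ang{\omega(\varphi),t}=\sin(\varphi-m)$.
Call $s\ge0$ \emph{good} if, at the query $z+st$,
\begin{gather*}
\alpha,\beta\le1-ws/5,\\
u\in\omega\bigl([m-0.7,\,m-w/4]\bigr),\qquad v\in\omega\bigl([m+w/4,\,m+0.7]\bigr).
\end{gather*}
The number $0$ is good, and $5/w$ is not, by \eqref{alive}.
With $O(\ell)$ queries, bisection finds a good $s$ and a number $s'=s+\eps$ which is not good, where $0<\eps\le w/100$.
Let $x$ and $x'$ be the corresponding queries; primes refer to $x'$.

At $x$ we have $\ang{u,t}\le-\sin(w/4)\le-0.24w$ and $\ang{v,t}\ge0.24w$.
So \eqref{sq} gives $\alpha',\beta'\le1-ws'/5$, and \eqref{alive} holds at $x'$.
Adding the inequalities $\|x-a\|^2\le\|x-a'\|^2$ and $\|x'-a'\|^2\le\|x'-a\|^2$, we get $\ang{a'-a,t}\ge0$.
Hence
\[
\alpha'\ang{u',t}\le\alpha\ang{u,t}+\eps<0,
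\]
and likewise $\ang{v',t}>0$.
The short arc joining $u'$ and $v'$ therefore contains $\omega(m)$ or $-\omega(m)$.

In the second case, both $a'-x'=-\alpha'u'$ and $b-x=\beta v$ have positive components along $t$ and along $\omega(m)$.
Then $\|a'-b\|\le\sqrt2+\eps<1.9$, and the phase has stopped.

In the first case, $u'=\omega(\varphi')$ and $v'=\omega(\chi')$ with $\varphi'<m<\chi'<\varphi'+0.7$.
Since $s'$ is not good, either $\varphi'>m-w/4$ or $\chi'<m+w/4$.
Thus $x'$, together with $p':=\max\{p,\varphi'\}$ and $q':=\min\{q,\chi'\}$, gives a state of width at most $3w/4$.

As the width cannot fall below $2\theta$, the phase stops after $O(\ell)$ such rounds.
All its queries lie within $\sum5/w\le10/\theta$ of $0$.
Lemma~\ref{phase} applies, with contraction factor $0.95$ and $S=O(\ell^2)$.
\end{proof}

\subsection{Acceleration by randomization in dimension four}

For $n=4$, Theorem~\ref{acc} gives no gain.
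We now combine Lemma~\ref{red} with the idea of Aldous \cite{Ald} of sampling before descending.
For the advantage of randomization in the smooth setting, see \cite{GD6}.

\begin{theorem}[Randomized acceleration]\label{rand}
There is a randomized projection method in $\R^4$ which almost surely converges locally with cost $O(\theta^{-13/7})$ for every pair that is intrinsically transversal with constant $\theta$.
\end{theorem}

\begin{proof}
Begin a phase as in Theorem~\ref{acc}, with the same $f$, $L$ and $\mu$, and assume \eqref{slow}.
Set $\psi:=f+\mu\|\cdot\|$ on $Q=[-L,L]^3$.
It suffices to find $y$ with $\psi(y)\le2$ and $\|y\|\ge L/4$, since the answers at $y$ then have gap at most $2-\mu L/4$.

Divide $Q$ into cubes with side $w\in[\theta^{4/7},2\theta^{4/7}]$.
The grid has $V=O(\theta^{-12/7})$ vertices.
Query $0$ and $S:=\lceil\theta^{-6/7}\rceil$ independent uniformly distributed vertices, and let $x$ minimize $\psi$ among these points.
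Let $G$ be the set of vertices with $\psi<\psi(x)$.
The $i$th best vertex belongs to $G$ only if none of the $i$ best was drawn.
Hence
\[
\E|G|\le\sum_{i=1}^V(1-i/V)^S\le V/S=O(\theta^{-6/7}).
\]

Consider the sequence $y_0:=x$, $y_{k+1}:=y_k-\theta g_k/(8\|g_k\|)$, where $g_k$ is given by Lemma~\ref{red}, stopped when $\|y_k\|\ge L/2$.
Each step decreases $\psi$ by at least
\[
\frac{0.9\,\theta^2}{8}-\frac{2\theta^2}{64}-\frac{\theta^2}{32}=\frac{\theta^2}{20},
\]
so the sequence does stop.
Compute only its first $k_0:=\lceil160w^2/\theta^2\rceil=O(\theta^{-6/7})$ steps.
If it has stopped by then, we are done.

Otherwise, $\psi(y_k)\le\psi(x)-8w^2$ for all remaining $k\ge k_0$.
By \eqref{vertex}, a grid cube containing $y_k$ has a vertex $z_k$ with
\[
\psi(z_k)\le\psi(y_k)+6w^2+\sqrt3\,\mu w<\psi(x),
\]
that is, $z_k\in G$.
Call two vertices adjacent if they differ by at most $2w$ in each coordinate.
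The $z_k$ form a chain of adjacent vertices in $G$, and the last one has norm at least $L/4$.
A breadth-first search in $G$, started at the vertices of the cube containing $y_{k_0}$, therefore finds a suitable point with $O(|G|+1)$ queries.

If the phase exceeds $C\theta^{-6/7}$ queries, abandon it and keep the old pair.
By Markov's inequality, for a suitable $C$ each phase succeeds with conditional probability at least $1/2$.
By the strong law of large numbers for bounded martingale differences, the successful phases almost surely have lower density at least $1/2$.
Each multiplies the gap by at most $1-c\theta$, and we conclude as in Lemma~\ref{phase}.
\end{proof}

\section{Lower estimates under uniform regularity}\label{S4}

In this section $d\in\{2,3\}$ and $\sigma:=3\theta\le1/2$.
We work in $\R^d\times\R$, call the last coordinate the \emph{height}, and take $A:=\R^d\times\{0\}$.
The second set has the form
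\[
B(E):=\{(y,t)\mid (y,h)\in E\mbox{ for some }h\le|t|\},
\]
where $E\subset\R^d\times[0,\infty)$ is compact.

The set $E$ is built while the method runs.
It contains a curve which descends towards $A$ with slope at least $\sigma$ and evades the queries.
A bare curve could be located by projecting a distant point.
To prevent this, we periodically add a \emph{shield}, which lies slightly above all the routes that the curve may still take.

\subsection{Regularity and shielding}

\begin{lemma}\label{drain}
Suppose that for every $(y,h)\in E$ with $h>0$ there are points $(y_k,h_k)\in E$ such that $h_k<h$, $h_k\to h$ and $\sigma\|y_k-y\|\le h-h_k$.
Then $A$ and $B(E)$ satisfy \eqref{UR} at all their points.
\end{lemma}

\begin{proof}
Let $v=(v',v'')$ be a unit normal to $B(E)$ at $(y,t)$.
By symmetry, assume $t\ge h$ for some $(y,h)\in E$.
If $h=0$, then $B(E)$ contains the vertical line through $(y,t)$, so $v''=0$.

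If $h>0$, then $B(E)$ contains the upward ray from $(y,t)$, so $v''\le0$.
It also contains the points $(y_k,t-h+h_k)$.
Passing to a subsequence, we get $\ang{v',\zeta}-\sigma v''\le0$ for some $\|\zeta\|\le1$.

In both cases $\sigma|v''|\le\|v'\|$.
Any normal $u$ to $A$ is vertical, so
$\|u+v\|\ge\|v'\|\ge\sigma/\sqrt{1+\sigma^2}\ge2\theta$.
\end{proof}

\begin{lemma}[Shielding]\label{shield}
Let $r>0$ and $h\ge0$.
Suppose that above every point of $\B_r(y)$ there is a point of $E$ with height at most $H$, where $H^2-h^2<r^2$.
If $\|x-y\|\ge r$, then, for any $t$, every point of $B(\{(y,h)\})$ is strictly farther from $(x,t)$ than the set $B(E)$ is.
\end{lemma}

\begin{proof}
Let $D:=\|x-y\|$.
The squared distance from $(x,t)$ to $B(\{(y,h)\})$ equals $D^2+(h-|t|)_+^2$.
Using the point of the segment $[y,x]$ at distance $r$ from $y$, we bound the squared distance to $B(E)$ by $(D-r)^2+(H-|t|)_+^2$.
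It remains to note that $(D-r)^2\le D^2-r^2$ and
$(H-|t|)_+^2-(h-|t|)_+^2\le(H^2-h^2)_+<r^2$.
\end{proof}

\subsection{Evading the queries}

Fix integers $J\ge1$ and $M\ge4$ such that
\begin{equation}\label{par}
C_0(J+1)^3\sigma^{d-1}M^{J+2}\le4^{-J(J+2)},
\end{equation}
where $C_0\ge128$ is a sufficiently large absolute constant.
For $0\le j\le J$, set
\[
L_j:=\frac{M^{j-J}}{4\sigma(J+1)},\qquad T_j:=2(j+1)L_j,\qquad r_j:=4\sqrt{\sigma T_j}.
\]
Condition \eqref{par} implies $T_j\ge64\sigma$.
Hence
\begin{equation}\label{rel}
\sigma T_J=\tfrac12,\qquad r_J=\sqrt8,\qquad 2r_j\le T_j,\qquad 2r_j\le r_i\quad(j<i).
\end{equation}

Consider a \emph{walker} in $\R^d$.
A \emph{$j$-move} is a motion along a segment which takes time $2L_j$ and has speed at most one.
Moves and queries are arranged in nested blocks.
\begin{itemize}
\item A \emph{$0$-block} consists of a query, a $0$-move and the answer, in this order.
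\item For $j\ge1$, a \emph{$j$-block} consists of $M$ consecutive $(j-1)$-blocks followed by a $j$-move.
\end{itemize}
A $j$-block contains $M^j$ queries and takes time $T_j$.

At any moment, let $Z_i\subset\R^d$ ($1\le i\le J$) be the set of horizontal components of the queries in the \emph{completed} $(i-1)$-blocks of the current $i$-block.
If no $i$-block is in progress, $Z_i$ is empty.
Thus $|Z_i|\le M^i$.
When a $j$-block ends, $Z_j$ is emptied (if $j\ge1$) and $Z_{j+1}$ grows (if $j<J$).
There are no other changes.

Evasion on a hierarchy of scales is familiar from the angel problem; cf. \cite{BL}.
We need the following version, in which older obstacles are larger.

\begin{lemma}[Evasion]\label{evade}
In a $J$-block, the walker can choose each move, knowing only the queries made so far, so that throughout the move its distance from $Z_i$ is at least $2r_i$ for every $i$.
\end{lemma}

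\begin{proof}
Write the position as $p(\xi)=p^0+\sum_{j=0}^JL_j\xi_j$, where $\xi\in\B^{J+1}$ and initially $\xi=0$.
A $j$-move replaces $\xi_j$ by some $\eta\in\B$.
Denote the segment traversed by $\Sigma_j(\xi,\eta)$.
With $\eta$ uniformly distributed in $\B$, define
\[
F_i(\xi):=\sum_{j=0}^J\mathbb P\bigl\{d(\Sigma_j(\xi,\eta),Z_i)<2r_i\bigr\}.
\]
For $S\subset\{0,\ldots,J\}$, let $\E_SF_i$ be the average of $F_i$ over the variables $\xi_j$, $j\in S$, taken independent and uniform in $\B$.
Set $\kappa:=4^{-J}$.

We first show that, whatever the set $Z_i$ is,
\begin{equation}\label{auto}
\E_SF_i\le\kappa^{J+2}\quad\mbox{everywhere, if }i-1\in S.
\end{equation}
For $j\ne i-1$, fix $\eta$ and all variables except $\xi_{i-1}$.
Then $\Sigma_j$ is a fixed segment translated by $L_{i-1}\xi_{i-1}$.
It comes within $2r_i$ of a given point only if $\xi_{i-1}$ lies within $2r_i/L_{i-1}$ of a fixed line.
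This has probability at most $C(r_i/L_{i-1})^{d-1}$.
For $j=i-1$, the same bound follows by fixing $\eta-\xi_{i-1}$ and then integrating over this difference, which lies in $2\B$.
Now $(r_i/L_i)^2\le128(J+1)^2\sigma^2M^{J-i}$ and $d-1\le2$.
Therefore
\begin{align*}
\E_SF_i&\le C(J+1)M^i(Mr_i/L_i)^{d-1}\\
&\le C'(J+1)^3\sigma^{d-1}M^{\,i+2+(J-i)(d-1)/2}
\le C'(J+1)^3\sigma^{d-1}M^{J+2},
\end{align*}
and \eqref{auto} follows from \eqref{par} when $C_0\ge C'$.

The walker maintains the inequalities
\begin{equation}\label{safe}
\E_SF_i(\xi)\le\kappa^{|S|+1}\quad\mbox{for all }i\mbox{ and }S.
\end{equation}
They hold initially, because all $Z_i$ are empty.
Assume them before a $j$-move.
The move finishes a $j$-block whose queries are all known.
So the sets $Z_i$ which will be in force afterwards are known too; let $F_i'$ be the corresponding functions.

For every $S$ containing $j$,
\begin{equation}\label{withj}
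\E_SF_i'(\xi)\le\kappa^{|S|+1}.
\end{equation}
Indeed, $F_i'=0$ for $i\le j$, estimate \eqref{auto} applies for $i=j+1$, and $F'_i=F_i$ for $i>j+1$.
The left-hand side of \eqref{withj} does not depend on $\xi_j$, so these inequalities survive the move.

Now choose $\eta$ at random and let $\xi'$ be the new vector.
If $j\notin S$, then \eqref{withj} for $S\cup\{j\}$ bounds the expectation of $\E_SF_i'(\xi')$ by $\kappa^{|S|+2}$.
So $\E_SF_i'(\xi')>\kappa^{|S|+1}$ with probability at most $\kappa$.
Moreover, by \eqref{safe} with $S=\emptyset$, the move comes closer than $2r_i$ to $Z_i$ with probability at most $\kappa$.
The total probability of these bad events is at most $J(2^J+1)\kappa<1$.
Hence some $\eta$ avoids all of them.
\end{proof}

\subsection{Construction of a slow pair of sets}

\begin{proposition}\label{adv}
Let $N:=M^J$.
Any adaptively chosen sequence of queries $z_0,z_1,\ldots\in\R^{d+1}$ can be answered so that there is a compact set $E$ with the following properties, where $B:=B(E)$.
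\begin{enumerate}
\item[\rm(i)] The answers are projections of the queries onto $A$ and $B$.
\item[\rm(ii)] $A\cap B$ is a single point $\bx$, and \eqref{UR} holds at all points of $A$ and $B$.
\item[\rm(iii)] $d(z_k,A)+d(z_k,B)\ge\frac12\sigma^{k/N}$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We enlarge $E$ gradually and answer each query by projecting onto $A$ and onto the current set $B(E)$.
The queries are treated in \emph{stages}, each of which is a $J$-block.

\emph{The first stage.}
The walker moves as in Lemma~\ref{evade}, and at time $s$ it is assigned the height $1-\sigma s\in[1/2,1]$.
Each move, with these heights, is added to $E$ when it is made.

Consider a $j$-block with $j\ge1$, which starts at position $p$ and height $H$.
The sets $Z_i$ with $i>j$ are constant during this block.
Call a curve $\gamma:[0,T_j+2r_j]\to\R^d$ \emph{admissible} if it is $1$-Lipschitz, $\gamma(0)=p$, and
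\[
d(\gamma(s),Z_i)\ge2r_i\quad\mbox{for all }s\le T_j\mbox{ and }i>j.
\]
At the very beginning of the block, add to $E$ its \emph{shield}
\[
\{(\gamma(s),H+\sigma s)\mid\gamma\mbox{ admissible},\ 0\le s\le T_j+2r_j\}.
\]
It is compact by the Arzel\`a--Ascoli theorem.
Let $\Omega_j$ be the union of the sets $\gamma([0,T_j])$ over all admissible $\gamma$.
We record three facts.
\begin{enumerate}
\item[(a)] The walker stays in $\Omega_j$ during the block, by Lemma~\ref{evade}.
\item[(b)] The horizontal projection of the shield is $\Omega_j+2r_j\B$, and its heights lie in $[H,H+2\sigma T_j]$.
Indeed, a curve may wait at any point of $\Omega_j$ until time $T_j$ and is then unconstrained.
\item[(c)] If the block lies inside an $i$-block with $i>j$, then $\Omega_j\subset\Omega_i$.
To see this, precede an admissible curve by the walker's route from the start of the $i$-block.
That route takes time at most $T_i-T_j$.
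\end{enumerate}

\emph{Later additions within the stage do not affect an answer.}
Let $(x,t)$ be an answered query, and let $(y,h)$ be added to $E$ later in the stage.
Take the smallest block containing both events; let it be an $i$-block with initial height $H$.
Then $i\ge1$, the shield of this block was present when the query was answered, and $x\in Z_i$ when $(y,h)$ is added.

The point $(y,h)$ belongs either to a move or to the shield of a $j$-block with $j<i$.
By Lemma~\ref{evade}, facts (a)--(c) and \eqref{rel}, in both cases $y$ lies within $r_i$ of a point of $\Omega_i$ whose distance from $x$ is at least $2r_i$.
Hence
\[
\|x-y\|\ge r_i\quad\mbox{and}\quad\B_{r_i}(y)\subset\Omega_i+2r_i\B.
\]
Furthermore, $h\ge H-\sigma T_i>0$ and
\[
(H+2\sigma T_i)^2-(H-\sigma T_i)^2=3\sigma T_i(2H+\sigma T_i)<16\sigma T_i=r_i^2.
\]
By (b) and Lemma~\ref{shield}, the new points of $B(E)$ are farther from the query than its answer is.

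\emph{The end of the stage.}
The final position $p^*$ belongs to $\Omega_J$.
During the last move, $Z_J$ contains the horizontal components of all queries of the stage, so $p^*$ is at distance at least $2r_J$ from each of them.
The shield of the $J$-block has heights at most $2$, and $2<r_J$.
By Lemma~\ref{shield} with $r=r_J$, no addition above $\B_2(p^*)$, at any height $h\ge0$, affects an answer of this stage.

\emph{The subsequent stages.}
Number the stages $s=0,1,\ldots$.
In stage $s$, apply the same rules to the new queries, with all lengths and heights multiplied by $\sigma^s$.
The stage starts from the final position of the previous one.
Join stages $s$ and $s+1$ by adding the vertical segment from height $\sigma^s/2$ to height $\sigma^{s+1}$.

Stage $s$ lies within horizontal distance $2T_J\sigma^s=\sigma^{s-1}$ of its starting position.
So everything added after stage $s$ lies within horizontal distance $\sigma^s/(1-\sigma)\le2\sigma^s$ of its final position, and does not affect its answers.
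The stages shrink to a point $\bx=(\bar y,0)$, to which the same bound applies.
Let $E$ be the union of all additions and $\bx$.
It is compact, and (i) holds.

The only point of $E$ with height zero is $\bx$, so $A\cap B=\{\bx\}$.
From any point of a shield, one can descend along its admissible curve to the walker's route.
From any point of the route, one can descend along the route.
Both descents satisfy the assumption of Lemma~\ref{drain}, which proves (ii).

Finally, if $z_k$ belongs to stage $s$, then $s\le k/N$, and its answer $b\in B$ satisfies $d(b,A)\ge\sigma^s/2$.
Since $d(b,A)\le d(z_k,B)+d(z_k,A)$, we obtain (iii).
\end{proof}

\begin{theorem}[Limits of acceleration]\label{low}
Let $2\le m<n$ and $d:=\min\{m,3\}$.
For every deterministic projection method in $\R^n$, there are a subspace $A$ of dimension $m$ and a closed set $B$, uniformly regular at a common point $\bx$ with constant $\theta$, and runs started arbitrarily close to $\bx$, such that
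\[
\limsup_{k\to\infty}\eps_k^{1/k}\ge\exp(-1/\Gamma),\quad\mbox{where}\quad
\Gamma:=\theta^{1-d}\exp(-C\ell^{2/3}).
\]
\end{theorem}

\begin{proof}
Take $J:=\lceil\ell^{1/3}\rceil$, and let $M$ be the largest integer satisfying \eqref{par}.
For small $\theta$ we have $M\ge4$ and $\ln M=O(\ell/J)$.
Since $2M$ violates \eqref{par},
\begin{equation}\label{N}
\ln N=J\ln M\ge(d-1)\ell-O(J^2+\ell/J)=(d-1)\ell-O(\ell^{2/3}).
\end{equation}

Suppose first that $m=d$ and $n=d+1$.
We apply Proposition~\ref{adv} to countably many interleaved runs of the method.
Divide the stages into consecutive groups, growing so fast that the total length of all earlier groups is negligible compared with the length of the current one.
Assign each group to one run, so that every run receives infinitely many groups.
A run is started at $(p,0)$, where $p$ is the walker's position at the beginning of its first group.
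These initial points converge to $\bx$.

Fix a run.
At the end of one of its groups, let it have made $k$ queries, out of $K$ in total.
Along these moments $K/k\to1$, and by Proposition~\ref{adv}(iii) we have $\eps_{k-1}\ge\frac12\sigma^{K/N}$.
Hence $\limsup_k\eps_k^{1/k}\ge\sigma^{1/N}$.
By \eqref{N}, $N/\ln(1/\sigma)\ge\Gamma$ for a suitable $C$.

In general, write $\R^n=\R^{d+1}\times\R^{n-d-1}$ and use the sets $A\times Y$ and $B\times\R^{n-d-1}$, where $Y$ is a subspace of dimension $m-d$.
Projections act separately on the two factors, so the construction applies to the first components of the queries.
Normals to the second set have zero second component, and normals to the first set are orthogonal to $\R^d$.
So the final estimate in the proof of Lemma~\ref{drain} is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper estimates are \eqref{easy}, Theorems~\ref{acc}, \ref{plane} and \ref{rand}, and Proposition~\ref{aff}.
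The lower estimates follow from Theorem~\ref{low}, with $m=n-1$ in parts (ii) and (iii).
\end{proof}

\begin{remark}
1. The set $A$ in Theorem~\ref{low} is a subspace.
So the lower estimate also applies under the assumptions of \cite{LLM}, where one set is super-regular.
Exact projections are admissible in the inexact models of \cite{LLM,KT}, so methods designed for those models are covered as well.

2. The inequality in Lemma~\ref{shield} is strict.
Hence Theorem~\ref{low} remains true if the method is shown the whole set $P_B(x_k)$ at each step.

3. The set $B$ depends on the method.
Theorem~\ref{rand} shows that, in $\R^4$, the restriction to deterministic methods cannot be dropped.

4. Theorem~\ref{main} identifies the dimensions in which the exponent two can be improved deterministically, but it does not give every optimal exponent.
For two arbitrary closed sets in $\R^3$, we have only located the exponent between $1$ and $3/2$.
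We also do not know whether $I_2(\theta)$ is polylogarithmic, as $U_2(\theta)$ is.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ald} D.~Aldous, Minimization algorithms and random walk on the $d$-cube, \emph{Ann. Probab.} 11 (1983), 403--413.

\bibitem{BLPW} H.~H.~Bauschke, D.~R.~Luke, H.~M.~Phan and X.~Wang, Restricted normal cones and the method of alternating projections: theory, \emph{Set-Valued Var. Anal.} 21 (2013), 431--473.

\bibitem{BL} B.~Bollob\'as and I.~Leader, The angel and the devil in three dimensions, \emph{J. Combin. Theory Ser. A} 113 (2006), 176--184.

\bibitem{BM} S.~Bubeck and D.~Mikulincer, How to trap a gradient flow, \emph{Proc. Mach. Learn. Res.} 125 (2020), 940--960.

\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

\bibitem{CBS} S.~Chewi, S.~Bubeck and A.~Salim, On the complexity of finding stationary points of smooth functions in one dimension, arXiv:2209.07513.

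\bibitem{DIL} D.~Drusvyatskiy, A.~D.~Ioffe and A.~S.~Lewis, Transversality and alternating projections for nonconvex sets, \emph{Found. Comput. Math.} 15 (2015), 1637--1651.

\bibitem{FG} M.~F\"alt and P.~Giselsson, Generalized alternating projections on manifolds and convex sets, arXiv:2101.07286.

\bibitem{HZ} A.~Hollender and M.~Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.

\bibitem{KT} A.~Y.~Kruger and N.~H.~Thao, Regularity of collections of sets and convergence of inexact alternating projections, arXiv:1501.04191.

\bibitem{LLM} A.~S.~Lewis, D.~R.~Luke and J.~Malick, Local linear convergence for alternating and averaged nonconvex projections, \emph{Found. Comput. Math.} 9 (2009), 485--513.

\bibitem{NR} D.~Noll and A.~Rondepierre, On local convergence of the method of alternating projections, \emph{Found. Comput. Math.} 16 (2016), 425--455.

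\bibitem{OW} W.~Ou and X.~Wang, Tight heavy-tailed complexity bounds for optimizing Polyak--\L ojasiewicz objectives, arXiv:2609.03990.

\bibitem{Vav} S.~A.~Vavasis, Black-box complexity of local minimization, \emph{SIAM J. Optim.} 3 (1993), 60--80.

\bibitem{ZC} D.~Zheng and S.~Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150.

\bibitem{GD7} \emph{Gradient descent is optimal for nonconvex optimization when $d\ge7$}, preprint, arXiv:2612.39689.

\bibitem{GD6} \emph{Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization}, preprint, arXiv:2612.42959.

\end{thebibliography}
\end{document}
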